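# Uniform Accuracy of Laplace Approximations Under Nonlocal Prior Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a nonlocal peMoM or piMoM prior, the posterior density of $k$ regression coefficients has $2^k$ modes, yet its marginal likelihood is computed by a Laplace approximation at one of them. We ask how wrong this can be. At the global mode, the error in the log marginal likelihood is at most $6k$. For the peMoM prior this holds for every design, response, sample size and hyperparameter. The piMoM prior requires one weak eigenvalue condition, which is necessary up to a constant. The order $k$ cannot be improved. For the peMoM prior, Gaussian responses and well-conditioned designs, the largest single-mode approximation has expected error of order at most $k(n\tau)^{-1/4}$, and this rate is also sharp. The choice of mode is essential. The mode with the signs of the least squares estimator can be wrong by order $(n\tau)^{1/2}$. Unless P = NP, no efficient algorithm avoids such an error per coefficient, even for a single, nearly orthogonal model.

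## 1 Introduction

Nonlocal priors, introduced by Johnson and Rossell (2010), vanish where a parameter takes its null value. Johnson and Rossell (2012) applied product inverse moment (piMoM) priors to variable selection, and Rossell and Telesca (2017) studied the related product exponential moment (peMoM) priors. Shin, Bhattacharya and Johnson (2018) extended selection consistency under both priors to ultrahigh-dimensional settings. Their theorems concern exact marginal likelihoods, while their computations use Laplace approximations. They left the approximation error for future work.

General results on high-dimensional Laplace approximation assume a posterior that concentrates around one point and a prior that is regular there (Shun and McCullagh, 1995; Barber, Drton and Tan, 2016; Bhattacharya and Pati, 2020). These assumptions fail for nonlocal priors. The log prior has unbounded curvature near the null values, and the posterior has a mode in every orthant. Rossell and Rubio (2018) noted the multimodality and derived Bayes factor rates directly for the approximation. Rossell and Telesca (2017) analyzed the mode whose signs agree with the maximum likelihood estimator, and Bian and Wu (2017, Remark 2) took this mode to be the global one.

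The same integral has recently appeared in probability. Ouimet and Greaves (2026) proved the Gaussian product inequality by bounding $E\exp(-\sum_j t_j/Z_j^2)$ from below, for a centered Gaussian vector $Z$; see also Martínez and Ortega-Moreno (2026). Their bound is the value under independence, so it does not determine the integral for correlated covariates.

A model search visits collinear submodels, and submodels selected because they fit the noise unusually well. We therefore ask a worst-case question: over all designs and all data, how large can the error of the Laplace approximation be?

At the global mode, the answer is an absolute constant per coefficient. The main step shows that, although the curvature at a local mode can be arbitrarily large, global optimality bounds the determinant of the Hessian. In particular, we determine the Gaussian integral above within a factor $C^k$ for every mean and nonsingular covariance. We then find the sharp rate of the error for random responses, and show that locating the right mode is the real difficulty.

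## 2 Nonlocal prior densities and their modes

Fix a model $\mathbf k$ of size $k$ with $n\times k$ design matrix $X$, and let $y\mid\beta\sim N_n(X\beta,\sigma^2I)$ with $\sigma^2$ known. The coefficients are independent a priori, with density proportional to

$$
\exp\{-\beta_j^2/(2\sigma^2\tau)-\tau/\beta_j^2\}\quad\text{(peMoM)},\qquad
\beta_j^{-2r}\exp\{-\tau/\beta_j^2\}\quad\text{(piMoM)}.
$$

Here $\tau>0$ and $r$ is a positive integer.

To treat the priors together, put $P=(X^TX+I/\tau)/\sigma^2$ and $r=0$ for peMoM, and $P=X^TX/\sigma^2$ for piMoM. Let $\theta=X^Ty/\sigma^2$ and $\mu=P^{-1}\theta$. The marginal likelihood is $m=c(y)Q$, where $c(y)$ has a closed form and

$$
Q=\int e^{-F(\beta)}d\beta,\qquad
F(\beta)=\tfrac12(\beta-\mu)^TP(\beta-\mu)+\sum_{j=1}^k\Big(\frac{\tau}{\beta_j^2}+r\log\beta_j^2\Big).
$$

*Assumption 1.* $P$ is positive definite and $P\succeq(r^2/\tau)I$.

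For peMoM this assumption always holds, even if $k>n$. For piMoM it requires the smallest eigenvalue of $X^TX/n$ to be at least $r^2\sigma^2/(n\tau)$. For large $n$, that follows from Assumptions 2 and 4 of Shin et al. (2018).

Since $6\tau/t^4-2r/t^2\ge-r^2/(6\tau)$, Assumption 1 gives

$$
\nabla^2F\succeq\tfrac56P \tag{1}
$$

on each open orthant. Also, $F$ diverges at the boundary of the orthant and at infinity. Each orthant therefore contains exactly one local minimizer $x$, which we call a mode. The Laplace approximation at $x$ is

$$
\widehat m(x)=c(y)\widehat Q(x),\qquad
\widehat Q(x)=(2\pi)^{k/2}e^{-F(x)}\{\det\nabla^2F(x)\}^{-1/2}.
$$

Let $x^*$ be any global minimizer of $F$, and write $\widehat m^*=\widehat m(x^*)$. This is the known-variance form of the approximation in Shin et al. (2018).

## 3 Accuracy for arbitrary designs

We first state a deterministic result. All proofs are given in the Supplemental Materials.

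**Theorem 1.** *Suppose Assumption 1 holds. Then, for every $y$,*

$$
\det\nabla^2F(x^*)\le e^{10k}\det P \tag{2}
$$

*and*

$$
-3k\le\log m-\log\widehat m^*\le6k. \tag{3}
$$

*The lower bound in (3) also holds with $\widehat m(x)$ in place of $\widehat m^*$, for every mode $x$.*

Three examples show the limits of the theorem.

First, the order $k$ is optimal. Take $r=0$, $\mu=0$ and $P=\omega I$. The Cauchy–Schlömilch formula gives

$$
Q=(2\pi/\omega)^{k/2}\exp\{-k(2\omega\tau)^{1/2}\}.
$$

Every mode has $F=k(2\omega\tau)^{1/2}$ and Hessian $4\omega I$, so $m/\widehat m^*=2^k$.

Second, (2) fails at local modes. Take $k=2$, $r=0$ and $\mu=0$, and let $P$ have unit diagonal and off-diagonal entry $\rho\in(0,1)$. The mode in the positive quadrant has Hessian $P+3(1+\rho)I$. The ratio of determinants is $8(2+\rho)/(1-\rho)$, which is unbounded.

Third, the constant in Assumption 1 cannot be divided by six. Take $k=1$, $r\geq1$ and $P=r^2/(6\tau)$. Then $F$ is convex on $(0,\infty)$, and $F''$ vanishes at $t_0=(6\tau/r)^{1/2}$. The value of $\mu$ that makes $t_0$ stationary is positive. Thus $t_0$ is the global mode and $\widehat m^*=\infty$.

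Theorem 1 applies simultaneously to all models satisfying Assumption 1, however they were selected. Suppose the global mode is used for the true model $\mathbf t$, and any mode is used for a competitor $\mathbf k$. The log posterior odds of $\mathbf k$ against $\mathbf t$ then increase by at most $3|\mathbf k|+6|\mathbf t|$. For fixed $\mathbf t$ and a growing number $p$ of candidate covariates, this is negligible on the multiplicity scale $|\mathbf k|\log p$.

**Corollary 1.** *Under Assumption 1,*

$$
-8k\le\log Q+\min_\beta F(\beta)-\tfrac12\log\det(2\pi P^{-1})\le k.
$$

Up to $O(k)$, the nonlocal log marginal likelihood is therefore a penalized least squares criterion plus the usual Gaussian determinant. This gives a uniform version of the connection with reciprocal penalties discussed by Shin et al. (2018).

The corollary also identifies the penalty that they express through an unspecified number between the extreme eigenvalues. For peMoM with $\mu=0$, that penalty equals

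$$
\min_v\Big\{2\tau\,(v^TPv)\sum_jv_j^{-2}\Big\}^{1/2}+O(k).
$$

## 4 Asymptotic behavior of the approximation error

From here on we consider the peMoM prior. The factor $2^k$ above comes from ties between modes, and noise in the response tends to break such ties.

*Assumption 2.* The eigenvalues of $X^TX/n$ lie in $[\nu,1/\nu]$ for some fixed $\nu\in(0,1]$.

*Assumption 3.* $y\sim N_n(\xi,\sigma^2I)$ for some $\xi\in\mathbb R^n$.

The mean $\xi$ is arbitrary, so the model may omit relevant covariates or contain weak signals. Let $\widehat m^{\max}$ be the largest value of $\widehat m(x)$ over all modes.

**Theorem 2.** *Suppose Assumptions 2 and 3 hold. There are constants $c,C>0$, depending only on $\nu$ and $\sigma$, such that the following statements hold whenever $n\tau\ge C$.*

*(a) $E|\log m-\log\widehat m^{\max}|\le Ck(n\tau)^{-1/4}$.*

*(b) $\Pr(\widehat m^*\ne\widehat m^{\max})\le Ck^2(n\tau)^{-1/4}$.*

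*(c) If $X^TX=nI$ and $\xi=0$, then $\widehat m^*=\widehat m^{\max}$ and*

$$
E(\log m-\log\widehat m^*)\ge ck(n\tau)^{-1/4}.
$$

*In this case, as $n\tau\to\infty$, the ratio $\widehat m^*/m$ tends to one in probability if and only if $k=o\{(n\tau)^{1/4}\}$.*

Thus $(n\tau)^{1/4}$ is the critical model size for relative accuracy of $\widehat m^{\max}$ over well-conditioned designs. By (a) and (b), $\widehat m^*/m\to1$ in probability on all such designs when $k=o\{(n\tau)^{1/8}\}$.

## 5 Computational consequences

An optimizer that starts at the least squares estimator $\widehat\beta$ and stays in its orthant returns the mode with the signs of $\widehat\beta$. Denote the resulting approximation by $\widehat m^{LS}$.

**Proposition 3.** *Let $k=2$ and $y\sim N_n(0,\sigma^2I)$. Let $X^TX/n$ have unit diagonal and fixed off-diagonal entry $\rho\in(0,1)$. As $n\tau\to\infty$,*

$$
\frac{\log m-\log\widehat m^{LS}}{(2n\tau)^{1/2}/\sigma}
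=2\big(\sqrt{1+\rho}-\sqrt{1-\rho}\big)\,I(\widehat\beta_1\widehat\beta_2>0)+o_p(1),
$$

*and $\Pr(\widehat\beta_1\widehat\beta_2>0)=\arccos(\rho)/\pi$.*

For $\rho=1/2$, the least squares orthant misses the global mode with limiting probability $1/3$. The error then has the same order as the nonlocal penalty itself. The next result shows that no efficient method removes this error in general.

**Theorem 4.** *For every $\delta>0$ and integer $q\ge1$, there is an $\varepsilon>0$ such that approximating $\log m$ within additive error $\varepsilon k\sqrt n$ is NP-hard. This holds for rational designs with $\tau=\sigma=1$, $n=4k^q$, and all eigenvalues of $X^TX/n$ in $[1,1+\delta]$.*

The theorem concerns a single given model and involves no search over subsets. The reduction uses the familiar device of encoding binary variables by double wells; Barthe (2026) uses it for quartic posteriors.

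## 6 Conclusion

Up to a constant per coefficient, evaluating a nonlocal log marginal likelihood is equivalent to finding the height of the global mode. The integration error is uniformly of order $k$. The optimization error can be as large as the nonlocal penalty.

We have treated $\sigma^2$ as known. For peMoM, (3) is uniform in $\sigma^2$, so it survives integration of $m$ and $\widehat m^*$ against any prior on $\sigma^2$. We have not analyzed a joint Laplace approximation in $(\beta,\sigma^2)$. The best constants in (3) remain open, as does the relative accuracy of $\widehat m^*$ for general designs when $k$ lies between $(n\tau)^{1/8}$ and $(n\tau)^{1/4}$.

---

# Supplemental Materials

## S1 Preliminary Results

Fix a mode $x$ and use the coordinates $\beta_j=x_j(1+u_j)$. Put

$$
G=\operatorname{diag}(x)P\operatorname{diag}(x),\qquad b_j=2\tau/x_j^2,\qquad B=\operatorname{diag}(b_j),
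$$

and let $\Delta(u)=F(\beta)-F(x)$. Since $x$ is stationary,

$$
\Delta(u)=\tfrac12u^TGu+\sum_j\Big\{\tfrac12b_jg(u_j)+2r(\log|1+u_j|-u_j)\Big\},
\qquad g(t)=\frac{t^2(3+2t)}{(1+t)^2}.
$$

The Hessian of $\Delta$ at zero is $H=G+3B-2rI$. Hence $\det\nabla^2F(x)/\det P=\det H/\det G$, and

$$
\frac{Q}{\widehat Q(x)}=\frac{(\det H)^{1/2}}{(2\pi)^{k/2}}\int e^{-\Delta(u)}du. \tag{S1}
$$

The symmetrized increment is

$$
\mathcal E(u)=\Delta(u)+\Delta(-u)=u^TGu+\sum_j\big\{b_jh(u_j)+2r\log|1-u_j^2|\big\},
$$

where

$$
h(t)=\frac{1+t^2}{(1-t^2)^2}-1=\frac{t^2(3-t^2)}{(1-t^2)^2}.
$$

For every measurable set $\Omega=-\Omega$, the arithmetic–geometric mean inequality gives

$$
\int_\Omega e^{-\Delta}\ge\int_\Omega e^{-\mathcal E/2}. \tag{S2}
$$

In these coordinates, Assumption 1 reads $G\succeq2r^2B^{-1}$.

**Lemma 1.** *Let $\psi(t)=h(t)+\frac18I(t^2>2)$, and let $d(t)$ be the distance from $t$ to $\{-2,0,2\}$. Under Assumption 1, whenever all $|u_j|\ne1$,*

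$$
\mathcal E(u)\le5u^TGu+\sum_jb_j\psi(u_j). \tag{S3}
$$

*Moreover:*

*(i) $\psi(t)\le4d(t)^2/(1-|t|)^2$ for $|t|\neq1$;*

*(ii) $\psi(t)\le-1/2$ for $t^2\ge5$;*

*(iii) $\psi(t)\le5t^2$ for $|t|\le1/2$ and for $|t|\ge3/2$.*

*Proof.* We have $\log|1-t^2|\le|t|I(t^2>2)$ and $2r|t|\le8r^2t^2/b+b/8$. Since $8r^2B^{-1}\preceq4G$, inequality (S3) follows.

For the remaining claims take $t\ge0$, and note that $h$ decreases on $(1,\infty)$. We verify (i) in three ranges.

- If $t<1$, then $(1-t)^2\psi(t)=t^2(3-t^2)/(1+t)^2\le3t^2$.
- If $1<t<9/5$, then $t^2/(1+t)^2\le1/2$, $3-t^2\le3(2-t)^2$ and $t-1\le4(2-t)$. Hence $(t-1)^2\psi(t)\le(3/2+2)(2-t)^2$.
- If $t\ge9/5$, then $\psi(t)\le h(9/5)+1/8<0$.

Claim (ii) follows from $h(\sqrt5)=-5/8$. For (iii), $h(t)/t^2$ increases to $44/9$ on $(0,1/2]$, and $\psi(t)\le h(3/2)+1/8<2$ for $t\ge3/2$. ∎

The next lemma is the main step. Its proof first chooses a metric by maximizing a determinant, in the spirit of Lewis (1978). It then adapts the sign-flipping argument of Bang (1951) to construct a point that avoids all the poles of $\psi$.

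**Lemma 2.** *Let $A$ be positive definite, and let $B=\operatorname{diag}(b_j)$ with all $b_j>0$. Suppose that*

$$
u^TAu+\sum_jb_j\psi(u_j)\ge0\quad\text{whenever all }|u_j|\ne1. \tag{S4}
$$

*Then $\det(A+3B)\le(49e^4)^k\det A$.*

*Proof.* Define

$$
w(\lambda)=\min\{\lambda^{1/3},\,1,\,49/\lambda\},\qquad
\phi(\lambda)=\int_0^\lambda w(t)\,\frac{dt}{t}.
$$

The function $\phi$ is increasing and continuously differentiable on $(0,\infty)$, and $\phi(\infty)=4+\log49$. Let $\Gamma$ maximize

$$
\Phi(\Gamma)=\log\det\Gamma-\operatorname{tr}(A\Gamma)-\sum_j\phi(b_j\Gamma_{jj})
$$

over positive definite matrices. A maximizer exists because $\phi$ is bounded and $\log\det\Gamma-\operatorname{tr}(A\Gamma)$ has compact superlevel sets.

Put $\lambda_j=b_j\Gamma_{jj}$, $w_j=w(\lambda_j)$ and $\kappa_j=b_jw_j/\lambda_j$. Stationarity gives

$$
\Gamma^{-1}=A+\operatorname{diag}(\kappa_j).
$$

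Since $A$ is positive definite, $0<w_j=\kappa_j\Gamma_{jj}<1$. No $\lambda_j$ can therefore lie in $[1,49]$. Call $j$ *small* if $\lambda_j<1$ and *large* if $\lambda_j>49$. Then

$$
\kappa_j=b_j/w_j^2\quad(j\text{ small}),\qquad
\kappa_j=b_jw_j^2/49\quad(j\text{ large}). \tag{S5}
$$

We shall show that no index is large. Let $Z_j=\{-2,0,2\}$ for small $j$, and $Z_j=\{\pm\sqrt5/w_j\}$ for large $j$. Let $(u,z)$ minimize

$$
\Psi(u,z)=u^TAu+\sum_j\kappa_j(u_j-z_j)^2
$$

over $\mathbb R^k\times\prod_jZ_j$. Compare with a point that has $u=0$, and $z_j=0$ for all small $j$. By (S5),

$$
\Psi(u,z)\le\frac5{49}\sum_{j\text{ large}}b_j. \tag{S6}
$$

Suppose that $z_j+t\in Z_j$. Replace $z$ by $z+te_j$ and $u$ by $u+t\kappa_j\Gamma e_j$. Because $\nabla_u\Psi(u,z)=0$, the change in $\Psi$ is

$$
\kappa_j\{(1-w_j)t^2-2t(u_j-z_j)\},
$$

and this must be nonnegative. There are three cases.

- If $j$ is small and $z_j=0$, taking $t=\pm2$ gives $|u_j|\le1-w_j$.
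- If $j$ is small and $z_j=\pm2$, taking $t=-z_j$ gives $|u_j|\ge1+w_j$.
- If $j$ is large, taking $t=-2z_j$ gives $|u_j|\ge w_j|z_j|=\sqrt5$.

For small $j$, Lemma 1(i) and (S5) now give $b_j\psi(u_j)\le4\kappa_j(u_j-z_j)^2$. For large $j$, Lemma 1(ii) gives $\psi(u_j)\le-1/2$. By (S4) and (S6),

$$
0\le4\Psi(u,z)-\frac12\sum_{j\text{ large}}b_j
\le\Big(\frac{20}{49}-\frac12\Big)\sum_{j\text{ large}}b_j.
$$

Thus every index is small, and so $\phi(\lambda_j)=3\lambda_j^{1/3}\ge3\lambda_j$ for all $j$.

Finally, apply $\log\det M\le\operatorname{tr}M-k$ to $M=\Gamma^{1/2}(A+3B)\Gamma^{1/2}$. Together with the maximality of $\Gamma$, this gives

$$
\begin{aligned}
\log\det(A+3B)&\le-\log\det\Gamma+\operatorname{tr}(A\Gamma)+3\sum_j\lambda_j-k\\
&\le-\Phi(\Gamma)-k\\
&\le-\Phi(A^{-1})-k\le\log\det A+k\phi(\infty).\qquad∎
\end{aligned}
$$

The last two lemmas concern the peMoM prior. Constants $c$ and $C$ depend only on $\nu$ and $\sigma$, and may change from line to line. Let $Q_x$ be the integral of $e^{-F}$ over the orthant containing the mode $x$.

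**Lemma 3.** *If Assumption 2 holds and $n\tau\ge C$, then every mode satisfies*

$$
-Ck(n\tau)^{-1/3}\le\log Q_x-\log\widehat Q(x)\le Ck(n\tau)^{-1/4}.
$$

*Proof.* Put $D_j=\lambda_{\min}(P)x_j^2$, $D=\operatorname{diag}(D_j)$ and $a=\{2\tau\lambda_{\min}(P)\}^{1/2}$. Then $a\ge c(n\tau)^{1/2}$ and $D_jb_j=a^2$, so $W_j=D_j+b_j\ge2a$. Also,

$$
D+3B\preceq H\preceq\nu^{-2}(D+3B). \tag{S7}
$$

Let $U\sim N(0,H^{-1})$. Each coordinate has variance at most $1/(2a)$.

For the lower bound, take $\eta=a^{-1/3}$. On $[-\eta,\eta]^k$ we have $\mathcal E(u)\le u^THu/(1-\eta^2)^2$. Šidák's (1967) inequality states that a centered Gaussian vector satisfies $\Pr(\max_j|U_j|\le\eta)\ge\prod_j\Pr(|U_j|\le\eta)$. Combining it with (S2) and the orthant version of (S1) gives

$$
Q_x/\widehat Q(x)\ge(1-\eta^2)^k(1-2e^{-a\eta^2})^k\ge\exp(-Cka^{-2/3}).
$$

For the upper bound, note that $3t^2-g(t)=t^3(4+3t)/(1+t)^2$. This is nonpositive on $(-1,0]$ and lies in $[0,4t^3]$ for $t>0$. Using $e^s\le1+se^s$, we obtain

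$$
\frac{Q_x}{\widehat Q(x)}\le E\prod_j\{1+f_j(U_j)\},\qquad
f_j(t)=2b_jt^3e^{b_j\{3t^2-g(t)\}/2}I(t>0).
$$

By (S7), the density of any subvector $(U_j)_{j\in S}$ is at most

$$
\prod_{j\in S}\Big(\frac{D_j+3b_j}{2\pi\nu^2}\Big)^{1/2}e^{-(D_j+3b_j)u_j^2/2}.
$$

Expanding the product over subsets $S$ therefore gives $Q_x/\widehat Q(x)\le\prod_j(1+\epsilon_j)$, where

$$
\epsilon_j=CW_j^{3/2}\int_0^\infty t^3e^{-\{D_jt^2+b_jg(t)\}/2}dt.
$$

For $t\ge0$ we have $g(t)\ge\min(t,t^2)$, so the integral is at most $2W_j^{-2}+96W_j^{-4}$. Hence $\epsilon_j\le Ca^{-1/2}$. ∎

For $\gamma\ge1$, define

$$
L_j^\gamma=\frac1\gamma\log\frac{\int_{\beta_j>0}e^{-\gamma F}}{\int_{\beta_j<0}e^{-\gamma F}},\qquad
L_j^\infty=\lim_{\gamma\to\infty}L_j^\gamma=\min_{\beta_j<0}F-\min_{\beta_j>0}F.
$$

Thus $L_j^1$ is the posterior log odds that $\beta_j$ is positive. The next result is a continuous analogue of the isolation lemma of Mulmuley, Vazirani and Vazirani (1987).

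**Lemma 4.** *Suppose Assumptions 2 and 3 hold and $n\tau\ge1$. For $1\le\gamma\le\infty$, the random variable $L_j^\gamma$ has a density bounded by $C(n\tau)^{-1/4}$.*

*Proof.* Let $\gamma$ be finite, and let $E_\gamma$ denote expectation under the density proportional to $e^{-\gamma F}$. Then

$$
\partial L_j^\gamma/\partial\theta_j=E_\gamma(|\beta_j|\mid\beta_j>0)+E_\gamma(|\beta_j|\mid\beta_j<0).
$$

The marginal density of $\beta_j$ is proportional to $f(t)e^{K(t)}$, where $f(t)=\exp\{-\gamma(P_{jj}t^2/2+\tau/t^2)\}$. The function $K$ is a linear function plus a log Laplace transform, so it is convex.

On at least one half-line, $K$ is therefore nondecreasing in $|t|$. On that half-line, the conditional mean of $|\beta_j|$ is at least $ET$, where $T>0$ has density proportional to $f$.

Put $\ell_j=(2\tau/P_{jj})^{1/4}$. The density of $\log(T/\ell_j)$ at $s$ is $e^s$ times an even function, so its mean is nonnegative. Jensen's inequality gives $ET\ge\ell_j$.

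Hence $L_j^\gamma$ increases in $\theta_j$ with all difference quotients at least $\ell_j\ge c(\tau/n)^{1/4}$. This property passes to the limit $\gamma=\infty$. Given the other coordinates of $\theta$, the variable $\theta_j$ is normal with variance at least $n\nu/\sigma^2$. The density of $L_j^\gamma$ is thus at most $C/(\ell_j\sqrt n)\le C(n\tau)^{-1/4}$. ∎

## S2 Proofs of Main Results

**Proof of Theorem 1.** At $x=x^*$ we have $\mathcal E\ge0$. By (S3), Lemma 2 applies with $A=5G$, and so

$$
\det H\le\det(5G+3B)\le(245e^4)^k\det G\le e^{10k}\det G.
$$

This proves (2).

By (1), on the orthant of any mode $x$,

$$
F(\beta)\ge F(x^*)+\tfrac5{12}(\beta-x)^TP(\beta-x).
$$

Integrating and summing over the $2^k$ orthants gives

$$
Q\le\big(2\sqrt{6/5}\big)^ke^{-F(x^*)}\det(2\pi P^{-1})^{1/2}. \tag{S8}
$$

Since $2\sqrt{6/5}<e$, the upper bound in (3) follows from (2).

For the lower bound, let $x$ be any mode. Let $\Omega$ be the set of vectors whose coordinates all lie within $1/2$ of an even integer. By Lemma 1, $\mathcal E(u)\le5u^T(G+B)u$ on $\Omega$.

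Every centered Gaussian law gives $\Omega$ probability at least $4^{-k}$. To see this, write the Gaussian vector as $U'-U''$, with $U'$ and $U''$ independent and identically distributed. Label each by the residues of $\lfloor2U_j\rfloor$ modulo 4, for $j=1,\dots,k$. There are $4^k$ labels, so by Cauchy–Schwarz the two labels agree with probability at least $4^{-k}$. When they agree, $U'-U''\in\Omega$.

Finally, $2rI\preceq r^2B^{-1}+B\preceq G/2+B$, so $H\succeq(G+B)/2$. By (S1) and (S2),

$$
\frac Q{\widehat Q(x)}\ge4^{-k}\left[\frac{\det H}{\det\{5(G+B)\}}\right]^{1/2}\ge(4\sqrt{10})^{-k}\ge e^{-3k}.\qquad∎
$$

**Proof of Corollary 1.** The upper bound is (S8). The lower bound follows from (2) and the lower bound in (3). ∎

**Proof of Theorem 2.** (a) The numbers $Q_x/Q$ are the posterior probabilities of the sign vectors. The entropy of this distribution is at least $-\log\max_x(Q_x/Q)$, and at most the sum of the entropies of the individual signs. Hence

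$$
0\le\log Q-\log\max_xQ_x\le\sum_j\mathcal H(L_j^1),
$$

where $\mathcal H(L)$ is the entropy of a Bernoulli variable with log odds $L$. Since $\int\mathcal H(L)\,dL=\pi^2/3$, Lemma 4 bounds the expectation of the right side by $Ck(n\tau)^{-1/4}$. Lemma 3 completes the proof of (a).

(b) For peMoM, $\nabla^2F\succeq P$. Together with (2), this gives

$$
\widehat Q(x)\le e^{5k-\{F(x)-F(x^*)\}}\widehat Q(x^*).
$$

A mode $x\ne x^*$ differs in sign from $x^*$ in some coordinate $j$, and then $F(x)-F(x^*)\ge|L_j^\infty|$. Thus $\widehat m^*=\widehat m^{\max}$ unless $|L_j^\infty|\le5k$ for some $j$. Lemma 4 and a union bound prove (b).

(c) The integral factorizes over coordinates. Let $\ell=(2\tau/P_{11})^{1/4}$ and $a=P_{11}\ell^2$. In coordinate $j$, the mode with the sign of $\theta_j$ has the smaller value of $F$. It has absolute value at least $\ell$, while the other mode has absolute value at most $\ell$, so it also has the smaller curvature. Hence $\widehat m^*=\widehat m^{\max}$.

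Let $V>0$ have density proportional to $\exp\{-a(v-1/v)^2/2\}$. Then

$$
L_j^1=\log Ee^{\ell\theta_jV}-\log Ee^{-\ell\theta_jV},
$$

with the expectations taken over $V$. By the Cauchy–Schlömilch substitution, $\sqrt a\,|V-1/V|$ is half-normal. Since $V\le1+|V-1/V|$, we have $Ee^V\le C$ for $a\ge1$. Therefore $|L_j^1|\le2\log Ee^V\le C$ whenever $|\theta_j|\le1/\ell$.

The number $N$ of such indices is binomial, with mean of exact order $k(n\tau)^{-1/4}$. By Lemma 3,

$$
\begin{aligned}
\log m-\log\widehat m^*&\ge\sum_j\log(1+e^{-|L_j^1|})-Ck(n\tau)^{-1/3}\\
&\ge cN-Ck(n\tau)^{-1/3}.
\end{aligned}
$$

The subtracted term is $o(EN)$, which proves the bound on the expectation. If $EN$ is bounded away from zero along a subsequence, the Paley–Zygmund inequality bounds $\Pr(N>EN/2)$ away from zero there. The error then does not tend to zero in probability. The converse follows from (a). ∎

The remaining proofs use a common rescaling. Suppose $r=0$ and $P=\omega R$. Put $\ell=(2\tau/\omega)^{1/4}$ and $a=(2\tau\omega)^{1/2}$. Then

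$$
F(\ell v)=\tfrac12\mu^TP\mu+aJ_R(v)-\ell\theta^Tv,\qquad
J_R(v)=\tfrac12\Big(v^TRv+\sum_jv_j^{-2}\Big). \tag{S9}
$$

**Proof of Proposition 3.** Take $\omega=n/\sigma^2$ in (S9). Then $R$ tends to $R_0=X^TX/n$, and $\ell\theta/a=O_p(a^{-1/2})$. By strong convexity, the minimizer and minimum of $J_R(v)-\ell\theta^Tv/a$ in each quadrant converge in probability to those of $J_{R_0}$. In particular, the log determinants at the four modes differ by $O_p(1)$.

In a quadrant where $v_1v_2$ has sign $s$,

$$
J_{R_0}(v)\ge(1+s\rho)|v_1v_2|+|v_1v_2|^{-1}\ge2\sqrt{1+s\rho},
$$

and equality is attained. This gives the stated expansion with $\widehat m^*$ in place of $m$. Theorem 1 allows us to replace $\widehat m^*$ by $m$.

Finally, $\widehat\beta$ is centered normal with correlation $-\rho$. Its coordinates agree in sign with probability $\arccos(\rho)/\pi$. ∎

**Proof of Theorem 4.** We use the following result of Berman and Karpinski (1999). There is an $\eta>0$ such that, for graphs with $k$ vertices and maximum degree three, it is NP-hard to approximate the maximum cut size within $\eta k$.

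Let such a graph have adjacency matrix $A$, $M$ edges and maximum cut size $M^*$. We may assume that $k$ exceeds any fixed constant. Form a matrix $S$ with one row $e_i^T+e_j^T$ for each edge $\{i,j\}$, and $3-\deg(j)$ rows $e_j^T$ for each vertex $j$. It has at most $3k$ rows, and $S^TS=3I+A$.

Fix an integer $N\ge3$ and let $L=\lceil\sqrt n\rceil$. Stack $(L/N)S$, $LI_k$ and rows of zeros to obtain an $n\times k$ matrix $X$, and set $y=0$. Then

$$
X^TX=L^2\{I+(3I+A)/N^2\}.
$$

Since $\|A\|\le3$, the eigenvalue condition holds for large $N$ and $k$. Moreover, $P=\omega R$ with $R=I+\rho A$, where

$$
\omega=L^2(1+3/N^2)+1,\qquad \rho=\frac{L^2}{N^2\omega}\in\Big[\frac1{2N^2},\frac1{N^2}\Big].
$$

For a sign vector $s$, we have $J_R(s)=k+\rho\{M-2\operatorname{cut}(s)\}$. For general $v$, write $v=s+z$ with $s=\operatorname{sign}(v)$. Using $(|v_j|-|v_j|^{-1})^2\ge z_j^2$ and $\rho\le1/6$,

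$$
J_R(v)\ge J_R(s)+\tfrac12(1-3\rho)\|z\|^2-3\rho\sqrt k\,\|z\|\ge J_R(s)-9\rho^2k.
$$

It follows from (S9) that

$$
\big|a^{-1}\min F-k-\rho(M-2M^*)\big|\le9\rho^2k,\qquad a\ge\sqrt n.
$$

The quantities $\log c(y)$ and $\log\det P$ can be computed to the required precision in polynomial time. By Corollary 1, an estimate of $\log m$ within $\varepsilon k\sqrt n$ therefore determines $\min F$ within $\varepsilon k\sqrt n+9k$. It then determines $M^*$ within

$$
\big\{N^2(\varepsilon+9n^{-1/2})+5N^{-2}\big\}k.
$$

Choose $N$ large and then $\varepsilon$ small. For all large $k$ this error is below $\eta k$, which completes the reduction. ∎
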